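# THE STEEPEST DESCENT METHOD ON MANIFOLDS WITH UNBOUNDED CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Iusem and Svaiter showed that steepest descent in Rⁿ, with a quadratic term added to the line searches, converges for every pseudo-convex function that has a minimizer. We determine how much negative curvature this theorem tolerates. For a positive nondecreasing function κ, it holds on all complete Riemannian manifolds with curvature at least −κ(r)² at distance r from a base point if and only if ∫^∞ dr/κ(r) = ∞. For convex functions with an L-Lipschitz gradient and a minimizer, no curvature hypothesis is needed when the regularization parameters stay in a compact subset of (L/4, ∞), or when a fixed step smaller than 2/L is used. The iterates then converge, and the error in function value is O(1/k) with a constant independent of the curvature. With a sufficiently small regularization parameter, or with Armijo's rule and a small decrease constant, the iterates can be unbounded even for such functions.

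## 1. INTRODUCTION

Steepest descent can be run on any complete Riemannian manifold, with geodesics in place of halflines. The first question about it is whether the iterates converge when the objective f is convex and has a minimizer. In Rⁿ this was settled, with no assumption on the level sets, by Iusem and Svaiter [8] for a line search regularized by a quadratic term, and in [3] for Armijo's rule. Both proofs use quasi-Fejér convergence: a step of length s increases the squared distance to a minimizer by at most s², and these errors are summable.

On a manifold, negative curvature magnifies the errors. Accordingly, convergence results of this kind were extended first to nonnegative curvature [5], and later to curvature bounded from below (see [6] and its references). The analysis in [12] needs no curvature bound, but it is local or presupposes a cluster point. For the related subgradient method, the case of curvature whose negative part grows linearly is proposed as a problem in [1].

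Rates of convergence are in a similar state. For convex f with a Lipschitz gradient, the O(1/k) estimates in [13] and [9] involve a lower bound on the curvature, through the step or through the constants, except in special cases such as hyperbolic space. Estimates free of curvature are known under further hypotheses, such as bounded level sets or strong convexity (see e.g. [4] for the latter).

Some hypothesis is indeed necessary, and a simple picture suggests why. In the plane, exact line searches on a smooth convex function can circle forever around a square [2]. Remove a disc from the middle of the square, pass to the universal cover, and fill in the missing part with negative curvature. Successive laps are now distinct, and the iterates travel to infinity. Regularization forces the squared lengths of the steps to be summable. The square must therefore shrink from lap to lap, and the curvature inside it must grow.

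We prove three results, all for functions that attain their minimum.

* Let κ be positive and nondecreasing. The theorem of [8] holds on every complete manifold with curvature at least −κ(r)² if ∫^∞ dr/κ(r) diverges (Theorem 1). If the integral converges, the theorem fails for a smooth convex function on a Hadamard surface obeying the same bound (Theorem 3).
* If f is convex with an L-Lipschitz gradient, then regularization parameters in a compact subset of (L/4, ∞), or a fixed step below 2/L, give convergence on *every* complete manifold. With step 1/L, the error after k steps is at most 24LR²/k, where R is the initial distance to a minimizer. If the gradient of the convex function is only locally Lipschitz, an adaptive choice of the parameters still gives convergence (Theorem 2).
* A Lipschitz gradient alone is not enough. On a certain Hadamard surface, a weakly regularized line search can produce unbounded iterates for such a convex function, and so can Armijo's rule with a small decrease constant (Theorem 4).

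The second result rests on measuring the error of a step by the variation of the gradient along it, rather than by its length. This variation is paid for by the decrease of the gradient norm, and curvature never enters the estimate.

## 2. CONVERGENCE OF THE METHOD

Let M be a connected complete Riemannian manifold with distance d. Let f : M → R be continuously differentiable, and assume that it attains its minimum $f^*$.

We call f *convex* if it is convex along every geodesic. We call it *pseudo-convex* if ⟨grad f(x), v⟩ ≥ 0 implies f(y) ≥ f(x) whenever v is the initial velocity of a minimizing geodesic from x to y. The gradient is *L-Lipschitz* on an open set if, for each geodesic segment in that set, the gradients at the ends differ after parallel transport by at most L times the length.

All our sequences have the form

$$x^{k+1}=\gamma_k(\alpha_k),\qquad \gamma_k(t)=\exp_{x^k}(-t g^k),\qquad g^k=\operatorname{grad} f(x^k), \tag{1}$$

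with $\alpha_k>0$. We write $s_k=\alpha_k\|g^k\|$ for the length of the step. We suppose that $g^k\ne0$ for all k, since otherwise the method stops, at a minimizer if f is pseudo-convex. The regularized line search of [8] is

$$\alpha_k\in\operatorname*{argmin}_{\alpha\ge0}\ \{f(\gamma_k(\alpha))+\lambda_k\alpha^2\|g^k\|^2\}, \tag{2}$$

where

$$0<\underline\lambda\le\lambda_k\le\overline\lambda<\infty. \tag{3}$$

We need two standard facts about r = d(·, z) along a geodesic γ. They follow from the first variation formula and from Hessian comparison in the barrier sense [10].

**(G1)** The upper right derivative of $r(\gamma(t))^2$ is at most $-2\langle\gamma'(t),v\rangle$, where v is the initial velocity of any minimizing geodesic [0,1] → M from γ(t) to z.

**(G2)** Suppose that γ has unit speed and stays in the closed ball of radius R around z, and that the sectional curvature on this ball is at least −μ², with μ ≥ 0. Then $r(\gamma(t))^2-(1+\mu R)t^2$ is concave.

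The first two propositions adapt the arguments of [8] and [5].

**PROPOSITION 1:** *The sequence (1)–(3) is well defined and satisfies*

$$-\langle g^{k+1},\gamma_k'(\alpha_k)\rangle=2\lambda_k\alpha_k\|g^k\|^2. \tag{4}$$

*Moreover $\sum s_k^2<\infty$, and all cluster points are stationary.*

*Proof:* The function in (2) is coercive and has negative derivative at 0. It therefore has a positive minimizer, and (4) is its optimality condition. Comparison with α = 0 gives $\underline\lambda s_k^2\le f(x^k)-f(x^{k+1})$, whence the summability.

Along a subsequence converging to x we have $s_k\to0$. The left side of (4) then tends to $\|\operatorname{grad}f(x)\|^2$, while the right side, equal to $2\lambda_ks_k\|g^k\|$, tends to 0. ∎

**PROPOSITION 2:** *Let f be pseudo-convex, let z be a minimizer, and let $r_k=d(x^k,z)$ for a sequence (1).*

*(i) If $R\ge r_k+s_k$ and the curvature is at least −μ² on the closed ball of radius R around z, then*

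$$r_{k+1}^2\le r_k^2+(1+\mu R)s_k^2. \tag{5}$$

*(ii) If the sequence is bounded, $\sum s_k^2<\infty$, and z is a cluster point, then $x^k\to z$.*

*Proof:* Let v be as in (G1) at $x^k$. If $\langle g^k,v\rangle$ were positive, pseudo-convexity would make $x^k$ a minimizer, although $g^k\ne0$. So the right derivative of $r(\gamma_k(t))^2$ at 0 is nonpositive, and (G2) gives (5).

In (ii) all steps lie in one compact ball, so (5) holds with fixed μ and R. Hence $\limsup r_k^2\le r_j^2+(1+\mu R)\sum_{i\ge j}s_i^2$ for each j. Now let j → ∞ along a subsequence with $r_j\to0$. ∎

Fix o ∈ M and a nondecreasing function κ : [0,∞) → (0,∞). Consider the hypothesis

$$\text{all sectional curvatures at each }x\in M\text{ are at least }-\kappa(d(x,o))^2. \tag{6}$$

**THEOREM 1:** *Assume (6) and*

$$\int_0^\infty\frac{dr}{\kappa(r)}=\infty. \tag{7}$$

*If f is pseudo-convex and attains its minimum, then the sequence (1)–(3) converges to a minimizer.*

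*Proof:* Fix a minimizer z, and let $S=\sup s_k$, which is finite by Proposition 1. Define

$$q(r)=1+(r+S)\,\kappa\big(r+S+d(o,z)\big),\qquad W(r)=\int_0^r\frac{2t\,dt}{q(t)}.$$

By (7), W(r) → ∞ as r → ∞. By (5), $r_{k+1}^2-r_k^2\le q(r_k)s_k^2$. Since q is nondecreasing, this gives

$$W(r_{k+1})-W(r_k)\le s_k^2$$

when $r_{k+1}>r_k$, and the same inequality is obvious otherwise. Thus $\{x^k\}$ is bounded. It has a cluster point, which is stationary and hence a minimizer, and Proposition 2(ii) applies. ∎

We now drop (6). The velocity $\gamma_k'(t)$ is the parallel transport of $-g^k$, so the number

$$\delta_k=\max_{0\le t\le\alpha_k}\|\operatorname{grad}f(\gamma_k(t))+\gamma_k'(t)\|$$

measures the variation of the gradient during the step. We shall work with the condition

$$\delta_k^2\le C\,(\|g^k\|^2-\|g^{k+1}\|^2). \tag{8}$$

It follows from the usual cocoercivity argument, carried out along a single geodesic.

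**PROPOSITION 3:** *Let f be convex, with gradient L-Lipschitz near $\gamma_k([0,\alpha_k])$. If $\alpha_kL<2$, then (8) holds for every $C\ge\alpha_kL/(2-\alpha_kL)$.*

*Proof:* Let γ : [0,α] → M be any geodesic in the region where the Lipschitz bound holds. Identify its tangent spaces by parallel transport. Call its velocity −v, and put $w(t)=\operatorname{grad}f(\gamma(t))-\operatorname{grad}f(\gamma(0))$.

Suppose that the Hessian H(t) exists at γ(t) for almost all t. Then $0\preceq H\preceq LI$ and $w'=-Hv$. So for t ≤ α,

$$\|w(t)\|^2\le\alpha\int_0^\alpha\|Hv\|^2\le\alpha L\int_0^\alpha\langle Hv,v\rangle=-\alpha L\langle w(\alpha),v\rangle.$$

By the theorems of Rademacher and Fubini, this applies to almost every geodesic. The inequality between the outer terms extends to all of them by continuity.

For $\gamma=\gamma_k$ we have $v=g^k$ and

$$-2\langle w(\alpha_k),g^k\rangle=\|g^k\|^2-\|g^{k+1}\|^2+\|w(\alpha_k)\|^2.$$

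Hence $2\delta_k^2\le\alpha_kL(\|g^k\|^2-\|g^{k+1}\|^2+\delta_k^2)$, which proves the claim. ∎

The next estimate uses a three-term potential of a type familiar in Euclidean space (see [11]). On a manifold we do not show that it decreases, but that its relative increments are summable.

**PROPOSITION 4:** *Let f be convex, with a minimizer z. Suppose that a sequence (1) satisfies $\alpha_k\le a$ and (8) for all k, with a fixed C ≥ 1. Put $T_k=3Ca+\sum_{j<k}\alpha_j$. Then*

$$E_k:=d(x^k,z)^2+2T_k(f(x^k)-f^*)+T_k^2\|g^k\|^2\le3\big(d(x^0,z)+3Ca\|g^0\|\big)^2. \tag{9}$$

*If also $\sum\alpha_k=\infty$, then $\{x^k\}$ converges to a minimizer.*

*Proof:* Fix k and omit it as a subscript. Write

$$r(t)=d(\gamma(t),z),\qquad \Delta(t)=f(\gamma(t))-f^*,\qquad G=\|g^k\|,\qquad G_+=\|g^{k+1}\|.$$

With v as in (G1), convexity gives $\langle\operatorname{grad}f(\gamma(t)),v\rangle\le-\Delta(t)$. So the upper right derivative of $r^2$ is at most $2\delta r-2\Delta$. It follows first that $r(t)\le r(0)+\delta t$, and then that

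$$r(\alpha)^2\le r(0)^2+2\alpha\delta r(0)+\alpha^2\delta^2-2\int_0^\alpha\Delta(t)\,dt. \tag{10}$$

Let $p=-\Delta'(\alpha)$. By convexity, $\Delta(t)\ge\Delta(\alpha)+(\alpha-t)p$. Therefore

$$2\int_0^\alpha\Delta(t)\,dt\ge2\alpha\Delta(\alpha)+\alpha^2p,\qquad \Delta(0)-\Delta(\alpha)\ge\alpha p. \tag{11}$$

Since $G\ge G_+$ by (8), we also have

$$2p=G^2+G_+^2-\|g^{k+1}+\gamma'(\alpha)\|^2\ge2G_+^2-\delta^2. \tag{12}$$

Using (10) and (11), and then (12) and (8), we obtain

$$\begin{aligned}E_{k+1}-E_k&\le2\alpha\delta r(0)+\alpha^2\delta^2+(2T\alpha+\alpha^2)(G_+^2-p)-T^2(G^2-G_+^2)\\&\le2\alpha\delta r(0)+\Big(\tfrac32\alpha^2+T\alpha-\frac{T^2}{C}\Big)\delta^2.\end{aligned}$$

As α ≤ T/(3C), the coefficient of δ² is at most −T²/(2C). Maximization over δ yields

$$E_{k+1}-E_k\le\frac{2C\alpha_k^2}{T_k^2}\,r(0)^2\le\frac{2C\alpha_k^2}{T_k^2}\,E_k.$$

Now $T_{k+1}\le\frac43T_k$, so

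$$\sum_k\frac{\alpha_k^2}{T_k^2}\le\frac{4a}3\sum_k\Big(\frac1{T_k}-\frac1{T_{k+1}}\Big)\le\frac4{9C}. \tag{13}$$

Thus $E_k\le e^{8/9}E_0\le3E_0$. Convexity gives $f(x^0)-f^*\le\|g^0\|\,d(x^0,z)$, and (9) follows.

By (9) the sequence is bounded. Also $s_k^2\le3E_0\alpha_k^2/T_k^2$, which is summable by (13). If $T_k\to\infty$, then $f(x^k)\to f^*$, so every cluster point is a minimizer and Proposition 2(ii) applies. ∎

**THEOREM 2:** *Let M be any connected complete Riemannian manifold, and let f be convex with a minimizer z. Put $R=d(x^0,z)$.*

*(i) Suppose that the gradient is L-Lipschitz, that $\alpha_k\le a<2/L$, and that $S_k=\sum_{j<k}\alpha_j\to\infty$. Then the sequence (1) converges to a minimizer. With $C=\max\{1,aL/(2-aL)\}$,*

$$d(x^k,z)^2+2S_k(f(x^k)-f^*)+S_k^2\|g^k\|^2\le3(1+3CaL)^2R^2. \tag{14}$$

*This applies to (1)–(3) whenever $\underline\lambda>L/4$, with $a=1/(2\underline\lambda)$ and $S_k\ge k/(L+2\overline\lambda)$. For the fixed step 1/L it gives*

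$$d(x^k,z)\le7R,\qquad f(x^k)-f^*\le\frac{24LR^2}{k},\qquad\|g^k\|\le\frac{7LR}{k}.$$

*(ii) Suppose that the gradient is locally Lipschitz. Fix λ > 0, and let $\lambda_k$ be the first of λ, 2λ, 4λ, … for which the step (2) satisfies (8) with C = 1. Then the sequence is well defined and converges to a minimizer, and $f(x^k)-f^*=O(1/k)$.*

*Proof:* (i) Apply Propositions 3 and 4, noting that $\|g^0\|\le LR$. By convexity and the Lipschitz bound, the left side of (4) lies between $(1-\alpha_kL)\|g^k\|^2$ and $\|g^k\|^2$. So the step (2) satisfies

$$\frac1{L+2\lambda_k}\le\alpha_k\le\frac1{2\lambda_k}, \tag{15}$$

which gives the assertion on (1)–(3).

(ii) The upper bound in (15) needs only convexity. Hence all trial steps at $x^k$ have length at most $\|g^k\|/(2\lambda)$. The gradient has some Lipschitz constant L on a ball containing them, and by Proposition 3 the test succeeds once $\lambda_k\ge L/2$. So the sequence is well defined.

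It is bounded by Proposition 4 with a = 1/(2λ), and $\|g^k\|\le\|g^0\|$ by (8). One constant L therefore serves for all k, and $\lambda_k\le\max\{\lambda,L\}$. By (15) the $\alpha_k$ are bounded away from zero, and Proposition 4 gives both conclusions. ∎

## 3. SURFACES ON WHICH THE METHOD DIVERGES

A *Hadamard surface* is a complete simply connected surface of nonpositive curvature. In this section "smooth" means $C^\infty$. We construct first the surface, then the iterates, and last the objective.

Fix a smooth even convex function χ with χ(t) = |t|/2 for |t| ≥ 1, and put $B=(\max\chi'')^{1/2}$. For η > 0, the regularized maximum

$$m_\eta(p,q)=\frac{p+q}2+\eta\,\chi\Big(\frac{p-q}\eta\Big)$$

is smooth and convex. Its partial derivatives are nonnegative and add up to 1. It is at least max{p,q}, with equality when |p − q| ≥ η.

Let ε ≤ 1/4 be a small positive absolute constant, to be fixed in Proposition 5. Let ρ : R → (0,∞) be smooth, bounded and nonincreasing, with |ρ′| ≤ ε. We consider two cases:

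**(I)** $J_0\equiv1$.

**(II)** $J_0$ is smooth and convex, $J_0(y)=e^y$ for y ≤ 0, and $J_0'\le2$. In this case we also require ρ ≤ 1/4.

Let M be the (u,y)-plane with the metric

$$dy^2+J(u,y)^2du^2,\qquad J(u,y)=m_1\big(J_0(y),\,y/\rho(u)\big). \tag{16}$$

The curvature $K=-J_{yy}/J$ is nonpositive, because J is convex in y. Along a curve of finite length, y is bounded. Then $J\ge J_0(y)$ is bounded away from zero, so u is bounded too. Thus M is a Hadamard surface. The vertical lines u = const are geodesics.

In both cases $J=J_0$ for y ≤ 0, and J = y/ρ(u) for y ≥ 4ρ(u). Introduce the coordinate $\varphi=\int_0^u dt/\rho(t)$, which ranges over all of R. On Ω = {y > 4ρ(u)} the metric becomes

$$dy^2+y^2d\varphi^2.$$

So Ω is flat, with polar radius y and polar angle φ, but *the angle is not reduced modulo 2π*. We write ρ[φ] for ρ as a function of the angle, and note that $|d\log\rho/d\varphi|=|\rho'(u)|\le\varepsilon$.

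Given numbers $\theta_k\in(0,\varepsilon]$ for k ≥ 0, put

$$\varphi_{-1}=2\pi,\qquad\varphi_k=\varphi_{k-1}+\frac\pi2-\theta_k,\qquad h_k=10\rho[\varphi_k].$$

Define the straight lines

$$\ell_k=\{|\varphi-\varphi_k|<\pi/2,\ \ y\cos(\varphi-\varphi_k)=h_k\}.$$

For k ≥ 0, let $x^k=\ell_{k-1}\cap\ell_k$ and $s_k=d(x^k,x^{k+1})$. The *k-th edge* is the part of $\ell_k$ from $x^k$ to $x^{k+1}$, traversed with unit speed. Finally set

$$A_k=y\sin(\varphi_k-\varphi),\qquad H_k=\{\varphi_k-\pi\le\varphi\le\varphi_k,\ \ A_k\ge h_k/2\}.$$

**PROPOSITION 5:** *If ε is sufficiently small, the following statements hold.*

*(i) The sets $\ell_k$ and $H_k$ lie in Ω. The line $\ell_k$ is a geodesic, and $H_k$ is a closed Euclidean halfplane on which $A_k$ is affine with unit gradient.*

*(ii) $H_k$ contains $x^k$ and, if k ≥ 1, $x^{k-1}$. At these points $A_k\ge3h_k/4$. It contains no other $x^j$.*

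*(iii) $3h_j\le2s_k\le5h_j$ for j = k, k+1.*

*(iv) The k-th edge starts in the direction $-\operatorname{grad}A_k$. Along it, $A_{k+1}$ has derivative $-\sin\theta_{k+1}$.*

*(v) The family $\{H_k\}$ is locally finite, no point belongs to more than three of its members, and $d(x^k,x^0)\to\infty$.*

*Proof:* On $\ell_k\cup H_k$ we have $y\ge5\rho[\varphi_k]$ and $\rho\le e^{\pi\varepsilon}\rho[\varphi_k]$. This gives (i).

After rotation and division by $h_k$, the configuration of four consecutive lines depends continuously on the angles $\theta_j$ and the ratios $h_j/h_k$. As ε → 0 it tends to a square, uniformly in k. In that limit $x^k$ has angle $\varphi_k-\pi/4$, and

$$s_k=2h_k,\qquad A_k(x^k)=A_k(x^{k-1})=h_k.$$

The angles of $x^{k+1}$ and $x^{k-2}$ lie at distance π/4 outside $[\varphi_k-\pi,\varphi_k]$. Since the angles of the $x^j$ increase with j, statements (ii) and (iii) follow for small ε.

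The k-th edge points in the direction of angle $\varphi_k+\pi/2$, and $\operatorname{grad}A_j$ points in the direction of angle $\varphi_j-\pi/2$. This gives (iv). Statement (v) follows from $\varphi_k-\varphi_{k-1}>\pi/3$ and completeness. ∎

From now on ε is fixed.

**PROPOSITION 6:** *Let b be smooth and convex on M. Let $G_k$ and $c_k$ satisfy $3h_k\le G_k\sin\theta_k\le5h_k$ and*

$$c_k\ge b(x^k)+2h_k^2,\qquad c_k\ge c_{k+1}+15h_{k+1}^2,\qquad c_k-\frac{G_kh_k}4+2h_k^2\le\inf_{H_k}b. \tag{17}$$

*Then there is a smooth convex function f ≥ b, equal to b on {y ≤ 0}, with*

$$f(x^k)=c_k,\qquad\operatorname{grad}f(x^k)=G_k\operatorname{grad}A_k(x^k). \tag{18}$$

*If, as Proposition 5(iii) permits, we choose*

$$G_0\sin\theta_0=4h_0,\qquad G_{k+1}\sin\theta_{k+1}=2s_k, \tag{19}$$

*then $\{x^k\}$ is the sequence (1)–(2) for f with $\lambda_k\equiv1$.*

*Proof:* On $H_k$ define the affine function $F_k=c_k+G_k(A_k-A_k(x^k))$. Starting from $f_{-1}=b$, put

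$$f_k=m_{h_k^2}(f_{k-1},F_k)\ \text{ on }H_k,\qquad f_k=f_{k-1}\ \text{ elsewhere}. \tag{20}$$

On the boundary of $H_k$, Proposition 5(ii) and (17) give

$$F_k\le c_k-G_kh_k/4\le b-2h_k^2\le f_{k-1}-2h_k^2.$$

So $f_k=f_{k-1}$ near this boundary. By induction, each $f_k$ is smooth with nonnegative Hessian. On any compact set the sequence $\{f_k\}$ is eventually constant. Its limit f is therefore smooth and convex, with f ≥ b, and f = b on {y ≤ 0}.

Only the modifications numbered k and k+1 affect a small neighbourhood of $x^k$. By the first inequality in (17), $f_k=F_k$ there. Furthermore,

$$F_{k+1}(x^k)=c_{k+1}+s_kG_{k+1}\sin\theta_{k+1}\le c_{k+1}+\tfrac{25}2h_{k+1}^2\le c_k-2h_{k+1}^2.$$

Hence $f=F_k$ near $x^k$, and (18) follows.

The steepest descent geodesic from $x^k$ therefore runs along the k-th edge. In terms of arc length s, the function minimized in (2) is f + s², which is strictly convex. Its derivative at $s=s_k$ is $-G_{k+1}\sin\theta_{k+1}+2s_k$, which vanishes under (19). ∎

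We can now prove the converse of Theorem 1.

**THEOREM 3:** *Let κ : [0,∞) → (0,∞) be nondecreasing with $\int_0^\infty dr/\kappa(r)<\infty$, and let λ > 0. There are a Hadamard surface satisfying (6), a smooth convex function f on it that attains its minimum, and a starting point, such that the sequence (1)–(2) with $\lambda_k\equiv\lambda$ satisfies*

$$d(x^k,x^0)\to\infty,\qquad\inf_kf(x^k)>f^*.$$

*Proof:* It suffices to treat λ = 1, since f can then be multiplied by λ. Take a smooth probability density ψ with compact support in (0,∞) and with ψ ≤ εκ(0)/B. Define

$$\rho(u)=\int\frac{B\,\psi(t)\,dt}{\kappa(\max\{u-t,0\})}.$$

This function is smooth, bounded and nonincreasing. It satisfies

$$|\rho'|\le\varepsilon,\qquad \rho(u)\ge B/\kappa(|u|),\qquad \int_0^\infty\rho\,du<\infty.$$

Use case (I), with o = (0,0). Since J ≥ 1, we have d((u,y), o) ≥ |u| and $K\ge-B^2/\rho(u)^2$. So (6) holds.

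Whatever the $\theta_k$ are, monotonicity of ρ gives

$$\sum_{k\ge0}h_k^2\le100\int_0^\infty\rho[\varphi]^2d\varphi=100\int_0^\infty\rho(u)\,du=:Q,$$

and $h_k\ge\underline h_k:=10\rho[2\pi+(k+1)\pi/2]$. Choose $\theta_k\in(0,\varepsilon]$ so small that

$$\frac{3\underline h_k^2}{4\sin\theta_k}\ge1+17Q.$$

Take b = 0 and $c_k=1+15\sum_{j\ge k}h_j^2$, and define $G_k$ by (19). The first two conditions in (17) are clear. The third follows from $G_kh_k/4\ge1+17Q\ge c_k+2h_k^2$.

Proposition 6 now supplies f, with $f^*=0$ and $f(x^k)\ge1$. The iterates tend to infinity by Proposition 5(v). ∎

The gradients in this example are unbounded along the iterates. To obtain a Lipschitz gradient, the angles $\theta_k$ must be kept away from zero. We achieve this with a convex function b that itself decreases along the curve y = 0.

**PROPOSITION 7:** *In case (II), choose ρ with $\rho(u)=\frac\varepsilon2e^{-u}$ for u ≥ 0. There is a smooth convex function b ≥ 0 on M with bounded Hessian, which vanishes on {y ≤ −1} and is nondecreasing in y. For u ≥ 0 and some constant $C_1$, it satisfies*

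$$b(u,0)=1500\rho(u),\qquad\|\operatorname{grad}b(u,y)\|\le C_1\rho(u). \tag{21}$$

*Proof:* With $v=e^{-y}$, the region {y ≤ 0} is the part {v ≥ 1} of the hyperbolic upper halfplane. Let $\Gamma_\tau$ be the complete geodesic of M through (u,y) = (τ,−1), orthogonal to the vertical. In the hyperbolic region it is the arc $(u-\tau)^2+v^2=e^2$, which reaches y = 0 at $|u-\tau|=\sqrt{e^2-1}<3$.

We first show that $\Gamma_\tau$ stays in the strip |u − τ| ≤ 4. Since $J_y\ge0$, the function y is convex, so it increases along either half of $\Gamma_\tau$. Let β be the angle between this half and the vertical. Then sin β = 1/e at y = 0, and the geodesic equations give

$$\frac{d\log\sin\beta}{dy}=-\frac{J_y}J,\qquad\Big|\frac{du}{dy}\Big|=\frac{\tan\beta}J.$$

We have $J_y/J=1/y$ for y ≥ 1, and J ≥ max{1,y} for y ≥ 0. Hence $|du/dy|\le\frac12\max\{1,y\}^{-2}$ for y ≥ 0. So u changes by at most 1 after the geodesic leaves the hyperbolic region, as required.

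Let $U_\tau$ be the component of $M\setminus\Gamma_\tau$ that does not contain {y < −1}. It lies in the same strip. The distance $D_\tau$ to the convex set $M\setminus U_\tau$ is a convex function. It is the positive part of the signed distance to $\Gamma_\tau$, which is smooth jointly in τ and the point.

Choose a smooth convex function ω with bounded first and second derivatives, zero on (−∞,0] and positive on (0,∞). For a constant N > 0, put

$$b=N\int_{-3}^\infty e^{-\tau}\omega(D_\tau)\,d\tau.$$

At a point (u,y), only the values |τ − u| ≤ 4 contribute. So b is smooth and convex, vanishes on {y ≤ −1}, and obeys the gradient bound in (21). Convexity along the vertical geodesics shows that b is nondecreasing in y.

By (16), $|K|=O(\rho(u)^{-2})$. Thus $\sqrt{|K|}=O(e^\tau)$ on $U_\tau$, uniformly for τ ≥ −3. On $U_\tau$, the eigenvalues of the Hessian of $D_\tau$ are 0 and a number ξ ≥ 0. Along the perpendiculars to $\Gamma_\tau$, which lie in $U_\tau$, we have ξ′ + ξ² = −K and ξ(0) = 0. Hence $\xi\le\sup_{U_\tau}\sqrt{|K|}=O(e^\tau)$. The weight $e^{-\tau}$ cancels this growth, so the Hessian of b is bounded.

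Finally, the point (u,0) belongs to $U_\tau$ exactly when $|u-\tau|<\sqrt{e^2-1}$. For such a point, the hyperbolic perpendicular to the arc $(u-\tau)^2+v^2=e^2$ is either vertical or part of a circle centred on v = 0 outside that semicircle. So v increases along it, and it stays in the hyperbolic region. It is therefore also the perpendicular in M.

Consequently $D_\tau(u,0)$ depends only on u − τ. For u ≥ 0, it follows that b(u,0) is a positive constant times $e^{-u}$. A suitable N gives (21). ∎

By *Armijo's rule* with constant σ ∈ (0,1) we mean (1) with $\alpha_k$ equal to the first of 1, 1/2, 1/4, … such that $f(x^{k+1})\le f(x^k)-\sigma\alpha_k\|g^k\|^2$.

**THEOREM 4:** *There are a Hadamard surface M and constants $c,\sigma_0>0$ with the following properties.*

*(i) Whenever 0 < λ ≤ cL, there is a smooth convex function on M, with an L-Lipschitz gradient and a minimizer, for which a sequence (1)–(2) with $\lambda_k\equiv\lambda$ tends to infinity.*

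*(ii) There is a smooth convex function on M, with a Lipschitz gradient and a minimizer, for which Armijo's rule with any $\sigma\le\sigma_0$ generates a sequence tending to infinity.*

*Proof:* Take M and b from Proposition 7, and let $\theta_k\equiv\theta$. For φ ≥ 0 we have $1/\rho[\varphi]=2/\varepsilon+\varphi$. Hence

$$h_{k-1}-h_k=\tfrac1{10}(\varphi_k-\varphi_{k-1})h_{k-1}h_k\in[h_k^2/10,\ h_k^2]. \tag{22}$$

The point $x^k$ has angle larger than $\varphi_{k-1}$, and radius $O(h_k)$. So (21) and (22) give a constant Z ≥ 2, independent of k and θ, such that

$$b(x^k)+2h_k^2\le150h_k+Zh_k^2=:c_k.$$

This is the first condition in (17), and (22) gives the second. On $H_k$ we have $0<\varphi\le\varphi_k$ and y > 0, so $b(u,y)\ge b(u,0)\ge150h_k$. The third condition therefore holds for every $G_k$ allowed in Proposition 6, once θ is fixed with

$$\sin\theta\le\frac3{4(Z+2)}.$$

Let f be the resulting function. It attains its minimum 0 on {y ≤ −1}.

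We check that its Hessian is bounded. On $H_k$, the gradient of $f_{k-1}$ is a convex combination of grad b and of the gradients of those among $F_{k-1},F_{k-2}$ that are defined at the point. These vectors, like $\operatorname{grad}F_k$, have norm $O(h_k)$, because θ is fixed. Differentiating (20), we get

$$\|\operatorname{Hess}f_k\|\le\|\operatorname{Hess}f_{k-1}\|+\frac{B^2}{h_k^2}\|\operatorname{grad}(f_{k-1}-F_k)\|^2\le\|\operatorname{Hess}f_{k-1}\|+O(1)$$

at each point of $H_k$, uniformly in k. No point undergoes more than three modifications. So $\|\operatorname{Hess}f\|\le L_0$ for some constant $L_0$.

For (i), choose $G_k$ by (19), put $c=1/L_0$, and use the function λf.

For (ii), choose instead $G_k\sin\theta=2s_k$, and use $\tilde f=\frac12(\sin\theta)f$. Then $\|\operatorname{grad}\tilde f(x^k)\|=s_k$, so the step α = 1 leads from $x^k$ to $x^{k+1}$. By (17) and Proposition 5(iii),

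$$\tilde f(x^k)-\tilde f(x^{k+1})\ge\tfrac{15}2(\sin\theta)h_{k+1}^2\ge(\sin\theta)s_k^2.$$

This step is therefore accepted whenever $\sigma\le\sigma_0:=\sin\theta$. In both cases the iterates tend to infinity by Proposition 5(v). ∎

## 4. FINAL REMARKS

Theorems 1 and 3 place the boundary at roughly quadratic growth of the negative curvature. A lower bound of order −r² log² r guarantees convergence, and one of order $-r^2(\log r)^{2+\eta}$ with η > 0 does not. Condition (7), applied to the Ricci curvature, is also a classical criterion for Brownian motion not to reach infinity in finite time (see [7]). The analogy is natural, with $\sum s_k^2$ playing the role of the quadratic variation.

The boundedness argument in Theorem 1 uses only two things: the squared step lengths are summable, and each step makes a nonobtuse angle with the direction of a minimizer. Under (6) and (7) it therefore covers Armijo's rule as well. It also covers the normalized subgradient method with square summable steps, for a convex function with a minimizer. This includes the linear growth of curvature proposed in [1]. The sequence of Theorem 3 is itself a run of that method, with $\sum s_k=\infty$ and $\sum s_k^2<\infty$, so (7) is sharp for boundedness of its iterates too.

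Iusem and Svaiter observed that the parameters $\lambda_k$ control the angle between consecutive gradients, and suggested that this freedom could matter in computation. On manifolds it can decide whether the method converges at all. In Theorem 4 consecutive gradients are nearly orthogonal, although their norms hardly change, and this is the behaviour that condition (8) excludes.

We have not determined the critical value of λ/L for convex functions with a Lipschitz gradient. Theorems 2 and 4 show only that it is positive and at most 1/4. Nor do we claim that (7) is necessary within that class of functions, or for Armijo's rule.
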